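# Detection limits for the order of neuronal synchrony in population spike counts

Claude

*Autonomous unpublished manuscript*

**Abstract:** A compound Poisson process with positive integer jumps is observed through its increments across $L$ bins, with at most $\lambda$ expected jumps per bin. We study the number $L^*$ of bins needed to decide whether jumps of size $\ge m$ are absent or occur at rate at least $\epsilon\lambda$ per bin, where $0<\epsilon\le 1/2$. This is the test for higher-order neuronal interactions considered by Ehm, Staude and Rotter. The answer is governed by a degree of polynomial approximation $d$, of order $\min\{m,\sqrt{m\log(1/\epsilon)}\}$. For fixed $m$, and fixed $\epsilon$ outside a finite set, $L^*$ has exact order $\lambda^{d-2}$ as $\lambda\to\infty$. If $\lambda,m\to\infty$ and $\epsilon\to0$, then $\log(\epsilon^2L^*)$ is asymptotic to $\min\{d\log(d\lambda),\lambda\}$ when $d=o(\lambda)$. It is asymptotic to $2\lambda$ when $d/\lambda\to\infty$ and $\log\log m=o(\lambda)$. The last exponent is attained by inserting one factor into the empirical de-Poissonization statistic, which also removes its winding number problem.

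## 1. Introduction

Synchronous firing of many nerve cells is commonly read as a sign of an active cell assembly. Ehm, Staude and Rotter [7] proposed to look for it in the pooled spike count of a population. They modelled this count as a compound Poisson process, in which a jump of size $n$ stands for $n$ simultaneous spikes. They recovered the jump rates from the logarithm of the empirical characteristic function [ecf], and used the estimated tail sums to test for interactions beyond a given order. Their error bounds grow exponentially with the expected number of jumps per bin. We ask how much of this growth is unavoidable for the testing problem.

At fixed intensity and bin width, estimation of the jump measure is well understood (Buchmann and Grübel [2], Trabs [13], Coca [4], Gugushvili et al. [8]). Growing bins were studied in a parametric model by Duval and Hoffmann [6]. The closest earlier lower bounds are those of Duval [5], who showed that processes with finitely many matching moments become indistinguishable when the bin width grows like a suitable power of the sample size. The closest earlier procedure is CuBIC (Staude et al. [12]), which infers high orders of correlation from inequalities between low-order cumulants. We know of no earlier matching bounds for this testing problem, and of no exponential lower bound that applies to all tests.

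We use the notation of [7]. Jumps of size $n\ge1$ occur at rate $\nu_n$, and finitely many of these rates are nonzero. Put $\nu_+=\sum_n\nu_n$ and $\rho_m=\sum_{n\ge m}\nu_n$. For bin width $h$ let $\mu_n=h\nu_n$. The bin counts $Z_1,\dots,Z_L$ are independent copies of a variable $Z$ with generating function

$$\phi(z)=\sum_{x\ge0}p_xz^x=\exp\Big[\sum_n\mu_n(z^n-1)\Big].\tag{1.1}$$

Throughout, $\lambda\ge1$, $m\ge2$ and $0<\epsilon\le1/2$.

**Problem:** Find the least number $L^*=L^*(\lambda,m,\epsilon)$ of bins for which some test of

$$\mathcal H_0:\ h\nu_+\le\lambda,\ \rho_m=0\qquad\text{against}\qquad\mathcal H_1:\ h\nu_+\le\lambda,\ h\rho_m\ge\epsilon\lambda$$

has error probability at most $1/4$ for every jump measure in either hypothesis.

Section 2 states the results. Sections 3 and 4 give finite-sample upper and lower bounds, which are combined in Section 5. Section 6 contains examples and a comparison with [7], and Section 7 describes what remains open. Two technical proofs are given in the appendices. The letters $c,C$ denote positive absolute constants that may change from line to line.

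## 2. The required number of bins — a polynomial criterion

For $0\le k<m$ let

$$A_k=\max\{P(m):\ \deg P\le k,\ |P(n)|\le1\text{ for }n=0,\dots,m-1\},\qquad \epsilon_k=\frac2{1+A_k},\tag{2.1}$$

where $P$ ranges over real polynomials. For $k\ge m$ put $A_k=\infty$ and $\epsilon_k=0$. We write $\epsilon_k(m)$ when the dependence on $m$ matters. The quantity that controls $L^*$ is

$$d=d(m,\epsilon)=\min\{k:\ \epsilon_k<\epsilon\}.\tag{2.2}$$

It can be computed by linear programming. The facts we need are collected in the next lemma, which is proved in Appendix A. Sequences are identified with their generating functions, so products are convolutions and norms refer to coefficients.

**Lemma 1.** *Let $1\le k\le m$.*

*(i) One has $1=\epsilon_0>\dots>\epsilon_m=0$ and $\epsilon_{k-1}\ge2^{1-k}$; in particular $2\le d\le m$. Moreover, $\epsilon_{i+j}\le mj^{-2}\epsilon_i$ for all $i\ge0$, $j\ge1$.*

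*(ii) With absolute constants, $d\asymp\min\{m,\sqrt{m\log(1/\epsilon)}\}$.*

*(iii) There are $r_1,\dots,r_k\in[0,m-1]$ with $\prod_i(m-r_i)\ge(m/4e)^k$ such that $P(x)=\prod_i\frac{x-r_i}{m-r_i}$ satisfies $|P(n)|\le1/A_k$ for $n=0,\dots,m-1$.*

*(iv) There are probability laws $\alpha$ on $\{0,\dots,m-1\}$ and $\beta$ on $\{0,\dots,m\}$ such that $\beta_m=\epsilon_{k-1}$ and $\beta-\alpha=(1-z)^kG$, where $G$ is a polynomial with $\|G\|_1\le2\binom mk$.*

For a fixed order the cost is polynomial in $\lambda$, and the exponent is a step function of $\epsilon$.

**Theorem 1.** *Fix $m$ and $\epsilon\notin\{\epsilon_1,\dots,\epsilon_{m-1}\}$. Then, with constants depending on $m$ and $\epsilon$,*

$$L^*\asymp\lambda^{d-2}\qquad(\lambda\to\infty).$$

Our main result concerns growing orders.

**Theorem 2.** *Let $\lambda\to\infty$, $m\to\infty$ and $\epsilon\to0$.*

*(a) If $d/\lambda\to0$, then $\ \log(\epsilon^2L^*)\sim\min\{d\log(d\lambda),\,\lambda\}$.*

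*(b) If $d/\lambda\to\infty$ and $\log\log m=o(\lambda)$, then $\ \log(\epsilon^2L^*)\sim2\lambda$.*

*(c) If $d\asymp\lambda$, then $\ (1-o(1))\lambda\le\log(\epsilon^2L^*)\le(2+o(1))\lambda$.*

For fixed $\epsilon$, the order enters through its square root.

**Theorem 3.** *Fix $\epsilon\le1/4$, and let $\lambda,m\to\infty$ with $\log\log m\le\lambda$. Then, with constants depending on $\epsilon$,*

$$\log L^*\asymp\min\{\sqrt m\,\log\lambda,\ \lambda\}.$$

## 3. Tests

**3.1. Moderate orders.** The first two tests use the empirical generating function $\widehat\phi(z)=L^{-1}\sum_lz^{Z_l}$ at a few points of $(0,1]$, where it is positive.

**Proposition 1.** *Let $2\le k\le m$. Each of the following bounds holds if the difference in its denominator is positive:*

$$L^*\le\frac{C^kk^k\lambda^{k-2}}{\big(\epsilon-e^{\sqrt{k/\lambda}}\,\epsilon_k\big)^2},\tag{3.1}$$

$$L^*\le\frac{C^ke^\lambda}{(\epsilon-\epsilon_k)^2}.\tag{3.2}$$

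*Proof.* Suppose that $f(x)=\sum_{j=0}^Kc_je^{-jtx}$, with $t>0$, satisfies

$$|f(n)|\le b:=\kappa/A_k\quad(0\le n<m),\qquad f(n)\ge1\quad(n\ge m),\tag{3.3}$$

where $\kappa\ge1$ and $g:=\epsilon-\kappa\epsilon_k>0$. Write $\|f\|=\sum_j|c_j|$. Define a probability law by $\omega_n=\mu_n/\lambda$ for $n\ge1$ and $\omega_0=1-h\nu_+/\lambda$. By (1.1),

$$U:=\sum_{n\ge0}\omega_nf(n)=\sum_jc_j\big(1+\lambda^{-1}\log\phi(e^{-jt})\big).$$

Under $\mathcal H_0$ we have $U\le b$. Under $\mathcal H_1$ we have $U\ge\epsilon-(1-\epsilon)b\ge b+g$, because $1/A_k=\epsilon_k/(2-\epsilon_k)\le\epsilon_k/(2-\epsilon)$. Let $\widehat U$ be obtained by substituting $\widehat\phi$ for $\phi$, and reject if $\widehat U>b+g/2$.

For $0<z\le1$,

$$E\big(\widehat\phi(z)/\phi(z)-1\big)^2=L^{-1}(e^{Q(z)}-1),\qquad Q(z)=\sum_n\mu_n(1-z^n)^2\le\lambda.$$

Assume that $Q(e^{-jt})\le q$ for $1\le j\le K$. With probability at least $7/8$, all $K$ relative errors are then at most $\eta=(8Ke^q/L)^{1/2}$. If

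$$L\ge200\,Ke^q\max\{1,\ \|f\|^2/(g\lambda)^2\},\tag{3.4}$$

then $\eta\le1/5$, and on that event $|\widehat U-U|\le2\eta\|f\|/\lambda<g/2$. The decision is thus correct with probability at least $7/8$.

To construct $f$, take the zeros from Lemma 1(iii), and for $0<t\le1/m$ set

$$f_t(x)=\prod_{i=1}^k\frac{1-e^{-t(x-r_i)}}{1-e^{-t(m-r_i)}}=P(x)\prod_{i=1}^k\frac{\psi(t(x-r_i))}{\psi(t(m-r_i))},\qquad\psi(u)=\int_0^1e^{-uv}\,dv.$$

The first expression shows that $f_t\ge1$ on $[m,\infty)$. Since $-1\le(\log\psi)'\le0$, the second gives

$$|f_t(n)|\le e^{kt(m-n)}/A_k\qquad(0\le n<m).\tag{3.5}$$

Furthermore,

$$\|f_t\|\le\prod_i\frac{1+e}{\psi(1)\,t(m-r_i)}\le\Big(\frac{64}{tm}\Big)^k.\tag{3.6}$$

For (3.2) take $t=1/m$ and

$$f(x)=f_t(x)\Big(\frac{1-e^{-x/m}}{1-e^{-1}}\Big)^{2k}.$$

The derivative of $\log(1-e^{-u})$ is at least $1/2$ on $(0,1]$. Hence the extra factor is at most $e^{-k(1-n/m)}$ at $n<m$, which cancels the exponential in (3.5). So (3.3) holds with $\kappa=1$. Now apply (3.4) with $K=3k$, $\|f\|\le C^k$ and $q=\lambda$.

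For (3.1) take $f=f_t$ with $t=1/(m\sqrt{k\lambda})$. Then $K=k$, $\kappa=e^{\sqrt{k/\lambda}}$ and $\|f\|^2\le(Ck\lambda)^k$. Put

$$\tau=m\sqrt\lambda,\qquad D=\sum_n\mu_n\min\{1,n^2/\tau^2\}.$$

Since $jt\le\sqrt k/\tau$, we have $Q(e^{-jt})\le kD$. Under $\mathcal H_0$ one has $D\le1$, but $D$ can be large under $\mathcal H_1$. We therefore also reject if $|Z_1-Z_2|>4\tau$. Under $\mathcal H_0$ this has probability at most $1/8$, because $\operatorname{Var}Z\le\tau^2$.

Le Cam's concentration inequality for infinitely divisible laws ([9]; Petrov [11, Ch. III]) states that $\sup_x\Pr[x\le Z\le x+\tau]\le CD^{-1/2}$. Hence there is an absolute $D_0\ge1$ such that the additional rule rejects with probability at least $3/4$ whenever $D>D_0$. If $D\le D_0$, then (3.4) applies with $q=kD_0$. This proves (3.1). ∎

**3.2. Arbitrary orders.** Let $\gamma(\theta)=\phi(e^{i\theta})$, let $\widehat\gamma(\theta)=\widehat\phi(e^{i\theta})$ be the ecf, and put $F_m(\theta)=\sum_{n\ge m}e^{-in\theta}/n$. If the ecf has no zeros and its winding number is zero, the tail estimate of [7] can be written as

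$$h\widehat\rho_m=\frac1{2\pi i}\int_{-\pi}^\pi\frac{\widehat\gamma'(\theta)}{\widehat\gamma(\theta)}\,F_m(\theta)\,d\theta.$$

We multiply the integrand by the conjugate ecf:

$$\widehat S_m=\frac1{2\pi i}\int_{-\pi}^\pi\frac{\widehat\gamma'(\theta)}{\widehat\gamma(\theta)}\,\overline{\widehat\gamma(\theta)}\,F_m(\theta)\,d\theta.\tag{3.7}$$

The quotient $\overline{\widehat\gamma}/\widehat\gamma$ has modulus one outside a finite set. So $\widehat S_m$ is defined for every sample, whatever the winding number, and it is real by Hermitian symmetry.

Let $S_m$ be the same integral formed with $\gamma$. Since $\gamma'/(i\gamma)=\sum_nn\mu_ne^{in\theta}$, we get

$$S_m=\sum_{n\ge m}\mu_n\sum_{x=0}^{n-m}\frac n{n-x}\,p_x.$$

Consequently,

$$S_m=0\ \text{ if }\rho_m=0,\qquad\text{and always}\qquad S_m\ge e^{-h\nu_+}h\rho_m.\tag{3.8}$$

Thus *the modified statistic no longer estimates $\rho_m$, but it tests the same hypothesis.* The reason is the fact, familiar from Wiener–Hopf theory, that an antianalytic factor cannot raise frequencies.

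**Proposition 2.** *For all $\lambda,m,\epsilon$,*

$$L^*\le C\,\epsilon^{-2}\lambda^2e^{2\lambda}(\log m)^3.\tag{3.9}$$

*Proof.* Summation by parts gives $|F_m(\theta)|\le\pi/(m|\theta|)$. On $|\theta|\le1/m$ use the Cauchy–Schwarz inequality and $\sum_{n\ge m}n^{-2}\le2/m$ instead. Together these yield

$$\frac1{2\pi}\int_{-\pi}^\pi|F_m|\,d\theta\le\frac{1+\log(\pi m)}m\le\frac{5\log m}m.$$

For nonzero complex $v,w$ one has $|\bar v/v-\bar w/w|\le2|v-w|/|w|$. Therefore, almost everywhere,

$$\big|\widehat\gamma'\,\overline{\widehat\gamma}/\widehat\gamma-\gamma'\,\overline\gamma/\gamma\big|\le|\widehat\gamma'-\gamma'|+2\,|\gamma'/\gamma|\,|\widehat\gamma-\gamma|.$$

Here $|\gamma'/\gamma|\le EZ$, $E|\widehat\gamma'-\gamma'|^2\le EZ^2/L$ and $E|\widehat\gamma-\gamma|^2\le1/L$. We obtain an error bound with no exponential factor:

$$E|\widehat S_m-S_m|\le\frac{15\log m}m\Big(\frac{EZ^2}L\Big)^{1/2}.\tag{3.10}$$

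Let $L=\lceil C_1\epsilon^{-2}\lambda^2e^{2\lambda}(\log m)^3\rceil$ with a large constant $C_1$, and let $N_0=m(2\lambda+\log 8L)$. Reject if $\max_lZ_l>N_0$ or $\widehat S_m>\epsilon\lambda e^{-\lambda}/4$.

Under $\mathcal H_0$ we have $Z\le mJ$, where $J$ is Poisson with mean at most $\lambda$. From $Ee^J\le e^{2\lambda}$ we get $\Pr[\max_lZ_l>N_0]\le1/8$. Also $EZ^2\le2m^2\lambda^2$. By (3.8) and (3.10), the second rule rejects with probability at most $C/\sqrt{C_1}$.

Under $\mathcal H_1$, acceptance requires that no jump larger than $N_0$ occur. If $\sum_{n>N_0}\mu_n\ge\epsilon\lambda/2$, this event has probability at most $e^{-L\epsilon\lambda/2}\le1/4$. Otherwise we condition on it. The counts are then an independent sample from the model truncated at $N_0$, in which

$$r:=\sum_{m\le n\le N_0}\mu_n\ge\epsilon\lambda/2,\qquad S_m\ge e^{-\lambda}r,\qquad(EZ^2)^{1/2}\le\sqrt2\,m\lambda+N_0(r+\sqrt r).$$

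Acceptance forces $|\widehat S_m-S_m|\ge e^{-\lambda}r/2$. By (3.10), this has probability at most

$$\frac{Ce^\lambda\log m}{\sqrt L}\Big(\frac1\epsilon+\frac{\lambda+\log8L}{\sqrt\epsilon}\Big)\le\frac{C\log C_1}{\sqrt{C_1}}.$$

The last step uses $\log8L\le C(\log C_1)\,\lambda\,(\epsilon^{-1}\log m)^{1/2}$. For large $C_1$ both error probabilities are at most $1/4$. ∎

## 4. Lower bounds

Two populations are hard to distinguish if they differ by the moment-matched pair of Lemma 1(iv) and share a background activity that hides the remaining difference. Two choices of background give the following bounds, which are proved in Appendix B. Both constructions use only jumps of size at most $m$, so $m$ neurons suffice to realize them.

**Proposition 3.** *(a) Let $1\le k\le m$ and $a=\epsilon\lambda/\epsilon_{k-1}$. Let $b_1,b_2>0$ satisfy $a+b_1+b_2\le\lambda-1$, and let $J$ be Poisson with mean $b_2$. Then*

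$$\frac1{L^*}\le Ca^2m^4\Big(\frac{16^k}{k!\,b_1^k}+\Pr[J<k]\Big).\tag{4.1}$$

*(b) Let $m\ge8\lambda$, $m'=\lfloor m/2\rfloor$ and $\lambda\le k\le m'$. Suppose that $a:=\epsilon\lambda/\epsilon_{k-1}(m')\le\lambda-1$. Then*

$$\frac1{L^*}\le Ca^2m^4\exp\big(-2\lambda+2a+480\lambda^2/k\big).\tag{4.2}$$

Informally, the first term in (4.1) is the information in the $k$-th cumulant, and the second is the information in bins with unusually few background events. In (4.2) the counts from those rare bins fall into a range that ordinary bins also visit. This squares their contribution, and accounts for the passage from $e^\lambda$ to $e^{2\lambda}$.

The factor $m^4$ is harmless even for very large $m$, because

$$L^*(\lambda,m,\epsilon)\ge L^*(\lambda,m_0,\epsilon)\qquad\text{if }m_0\ge2,\ m\ge m_0^2.\tag{4.3}$$

Indeed, $s=\lceil m/m_0\rceil$ satisfies $s(m_0-1)<m\le sm_0$. Multiplying all counts by $s$ therefore maps each hypothesis for $m_0$ into the corresponding one for $m$.

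## 5. Asymptotics

We use $k!\ge(k/e)^k$ and the Poisson tail bound

$$\Pr[J<k]\le e^{-b_2}(eb_2/k)^k\qquad(k\le b_2).\tag{5.1}$$

The right-hand side is $e^{-b_2+o(\lambda)}$ if $b_2\asymp\lambda$ and $k=o(\lambda)$.

*Proof of Theorem 1.* By assumption $\epsilon_d<\epsilon<\epsilon_{d-1}$. For large $\lambda$, the upper bound is (3.1) with $k=d$. In (4.1) take $k=d$, so that $a=\vartheta\lambda$ with a fixed $\vartheta<1$, and take $b_1=b_2=(1-\vartheta)\lambda/3$. This gives $1/L^*=O(\lambda^{2-d})$. ∎

*Proof of Theorem 2.* By Lemma 1(ii), $d/\sqrt m\to\infty$. Choose integers $j$ with $j/\sqrt m\to\infty$ and $j=o(d)$, and write $\Lambda(k)=\min\{k\log(k\lambda),\lambda\}$. If $k\to\infty$ and $k=o(\lambda)$, then $k+\log\lambda=o(\Lambda(k))$. In cases (a) and (c) we also have $m\le d^2=O(\lambda^2)$ eventually.

*Upper bounds.* In (b) and (c) use (3.9). In (a) take $k=\min\{d+j,m\}\sim d$. Lemma 1(i) gives $\epsilon_k=o(\epsilon)$, so (3.1) and (3.2) yield

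$$\log(\epsilon^2L^*)\le\Lambda(k)+O(k)\sim\Lambda(d).$$

*Lower bounds in (a) and (c).* Take $k=d-j$ in (a), and $k=\lfloor\lambda/\log\lambda\rfloor$ in (c). In both cases $k\to\infty$, $k=o(\lambda)$, and eventually $k\le d-j$. By Lemma 1(i),

$$\epsilon\le\epsilon_{d-1}\le mj^{-2}\epsilon_{k-1},\qquad\epsilon_{k-1}\ge2^{1-k}.$$

Hence $a=\epsilon\lambda/\epsilon_{k-1}$ satisfies both $a=o(\lambda)$ and $a\le2^k\epsilon\lambda$. Fix a small $\eta>0$ and put $b_1=\eta\lambda$, $b_2=(1-2\eta)\lambda$. Then (4.1) and (5.1) give

$$\log(\epsilon^2L^*)\ge\min\Big\{k\log\frac{\eta k\lambda}{16e},\ (1-2\eta)\lambda-o(\lambda)\Big\}-O(k+\log\lambda)\ge(1-2\eta-o(1))\Lambda(k).$$

Here $\eta$ is arbitrary. Finally, $\Lambda(k)\sim\Lambda(d)$ in (a), and $\Lambda(k)=\lambda$ eventually in (c).

*Lower bound in (b).* Let $m_0=\lceil\lambda^3\rceil$. Whenever $m\ge m_0^2$, replace $m$ by $m_0$. This is permitted by (4.3), and it preserves $d/\lambda\to\infty$ by Lemma 1(ii). So we may assume $\log m=O(\log\lambda)$.

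With $\ell=\log(1/\epsilon)$, Lemma 1(ii) shows that $m/\lambda\to\infty$ and $m\ell/\lambda^2\to\infty$. Put

$$\ell'=\min\{\ell/2,\ 1+\lambda\sqrt{\lambda/m}\},\qquad k=d(m',e^{-\ell'}).$$

Then $\ell'\ge1$ eventually, $\ell'=o(\lambda)$, and $m\ell'/\lambda^2\to\infty$. Thus $k/\lambda\to\infty$. Since $\epsilon_{k-1}(m')\ge e^{-\ell'}$, we have $a\le\epsilon e^{\ell'}\lambda\le\sqrt\epsilon\,\lambda=o(\lambda)$. Now (4.2) gives

$$\log(\epsilon^2L^*)\ge2\lambda-2a-480\lambda^2/k-2\ell'-O(\log\lambda)=(2-o(1))\lambda.\qquad∎$$

*Proof of Theorem 3.* If $\sqrt m\log\lambda>\lambda$, the upper bound follows from (3.9). Otherwise $k=d(m,\epsilon/6)\asymp\sqrt m$ is eventually at most $\lambda$. The difference in (3.1) then exceeds $\epsilon/2$, and so $\log L^*=O(k\log\lambda)$.

For the lower bound, reduce to $\log m=O(\log\lambda)$ as above; this does not change $\min\{\sqrt m\log\lambda,\lambda\}$. Take

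$$k=\min\{d(m,2\epsilon),\lfloor\lambda/\log\lambda\rfloor\}\asymp\min\{\sqrt m,\lambda/\log\lambda\}.$$

Then $k\to\infty$ and $a\le\lambda/2$. With $b_1=b_2=\lambda/5$, (4.1) and (5.1) give $\log L^*\ge\min\{k\log\lambda,\lambda/6\}-O(\log\lambda)$. ∎

## 6. Examples and comparison with empirical de-Poissonization

*Orders above ten.* One of the questions raised in [7] corresponds to $m=11$. With $y=x-5$, the extremal polynomials of degrees 3 and 4 in (2.1) are

$$y(y^2-19)/30\qquad\text{and}\qquad1-y^2(25-y^2)/72.$$

Both are bounded by one on the grid, and they alternate between $\pm1$ at four and five grid points respectively, which proves extremality. Hence $\epsilon_3=5/11$ and $\epsilon_4=4/15$. For $\epsilon$ strictly between these values, $L^*\asymp\lambda^2$. The exponent increases stepwise as $\epsilon$ decreases, and it equals $9$ for $\epsilon<2^{-10}$.

By contrast, the uncorrected estimates of [7] require winding number zero, and hence at least one empty bin. When $h\nu_+=\lambda$, it takes of the order of $e^\lambda$ bins to see one.

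*One high-order event per bin.* For $\epsilon=1/\lambda$, Theorem 2 and Lemma 1(ii) give three regimes.

| Range of $m$ | $\log L^*$ |
|---|---|
| $\log\lambda\le m\ll\lambda^2/\log^3\lambda$ | $\asymp\sqrt m\,\log^{3/2}\lambda$ |
| $\lambda^2/\log^3\lambda\ll m\ll\lambda^2/\log\lambda$ | $\sim\lambda$ |
| $m\gg\lambda^2/\log\lambda$ and $\log\log m=o(\lambda)$ | $\sim2\lambda$ |

In the last regime, *the threshold for detection lies at $\lambda\sim\frac12\log L$.*

*Variance of the original statistic.* Let $\lambda$ be an integer and $m\ge(2\lambda+1)^2$. As in (4.3), choose $s$ with $2\lambda s<m\le(2\lambda+1)s$. Consider the null model $Z=sJ$, with $J$ Poisson of mean $\lambda$. The linear term of $h\widehat\rho_m$ in [7, Sect. 3] is the sum of the Taylor coefficients of $\widehat\phi/\phi$ of index at least $m$. This is the sample mean of

$$H(J)=e^\lambda\sum_{i\ge\max\{0,\,2\lambda+1-J\}}\frac{(-\lambda)^i}{i!}.$$

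By Stirling's formula, $|H(\lambda+1)-H(\lambda)|\ge ce^{2\lambda}/\sqrt\lambda$, and both arguments have probability at least $c/\sqrt\lambda$. The asymptotic variance of $h\widehat\rho_m$ is therefore at least $c\lambda^{-2}e^{4\lambda}/L$.

So the asymptotic standard error of $h\widehat\rho_m$ falls below $\epsilon\lambda$ only when $L\ge\epsilon^{-2}e^{(4-o(1))\lambda}$. When $\epsilon\to0$ and $\log\log m=o(\lambda)$, the test based on (3.7) halves this exponent, and by Theorem 2(b) no test can reduce it further.

## 7. Discussion

Exponential growth in $h\nu_+$ can be avoided when the order to be detected is fixed. For fixed $\epsilon$, the cost is that of a cumulant of order about $\sqrt m$. This supports the use of low-order statistics in [12]. It also limits that approach, since by Lemma 1(iv) the first $k$ cumulants cannot separate the hypotheses when $\epsilon\le\epsilon_k$. For large orders, exponential growth is a property of the pooled counts themselves.

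The results are worst-case statements within the compound Poisson model. The tests use the values of $\lambda$ and $\epsilon$, and their constants have not been tuned for practical use.

Three points remain open. We have not determined the constant between 1 and 2 in Theorem 2(c). We have not found the exact order of $L^*$ at the exceptional values $\epsilon=\epsilon_k$. We also do not know whether some dependence on $m$ is needed in (3.9); this affects the exponent only when $m$ is doubly exponential in $\lambda$.

## Appendix A: The extremal problem

*Proof of Lemma 1.* (i) The $k$-th difference of a polynomial of degree below $k$ vanishes. Applied at the points $m-k,\dots,m$, this gives $A_{k-1}\le2^k-1$. Equality holds for $k=m$, because the values at $0,\dots,m-1$ can then be prescribed freely.

Multiplying an extremal polynomial by the Chebyshev polynomial $T_j(2x/(m-1)-1)$ shows that $A_{i+j}\ge(1+2j^2/m)A_i$. This gives strict monotonicity. Together with $1/A_i\le\epsilon_i\le2/A_i$, it also gives the last claim.

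(ii) For $k<m$, the least uniform error in approximating the indicator of $\{m\}$ on $\{0,\dots,m\}$ by a polynomial of degree at most $k$ is $1/(1+A_k)=\epsilon_k/2$. Indeed, the extremal polynomial divided by $1+A_k$ attains this error, and an error $\eta$ implies $A_k\ge(1-\eta)/\eta$.

By a theorem of Buhrman et al. [3] (see also de Wolf [14]), the least degree achieving error $\eta\in[2^{-m},1/3]$ has order $\sqrt{m\log(1/\eta)}$. They state it for the Boolean OR function, which is equivalent by symmetrization and reflection. For $\eta=\epsilon/2\ge2^{-m}$, this degree differs from $d$ by at most one. For $\epsilon<2^{1-m}=\epsilon_{m-1}$ we have $d=m$.

(iii) For $k=m$ take $r_i=i-1$. For $k<m$, minimize $\max_{0\le n<m}|P(n)|$ over $P(x)=1-(m-x)R(x)$ with $\deg R<k$. The minimum is $1/A_k$. By Chebyshev's alternation theorem the minimizer alternates in sign at $k+1$ grid points, so it has $k$ zeros in $(0,m-1)$.

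In both cases $|P|\le1$ on $\{0,\dots,m\}$. Its $k$-th difference with step $s=\lfloor m/k\rfloor\ge m/2k$ gives $k!\,s^k/\prod_i(m-r_i)\le2^k$. The bound on the product follows.

(iv) We use the standard duality between polynomial approximation and moment matching (cf. Lepski et al. [10], Wu and Yang [15]). By the Hahn–Banach theorem there are $l_0,\dots,l_{m-1}$ with $\sum_n|l_n|=A_{k-1}$ and $P(m)=\sum_nl_nP(n)$ whenever $\deg P<k$. In particular $\sum_nl_n=1$. Let $l^\pm$ be the positive and negative parts of $l$. Then

$$\alpha=\epsilon_{k-1}\,l^+,\qquad\beta=\epsilon_{k-1}(l^-+z^m)$$

are probability laws with the same moments of order below $k$.

Now write $z^n=\sum_{j<k}\binom nj(z-1)^j+(z-1)^kG_n(z)$. The polynomial $G_n=\sum_{i=0}^{n-k}\binom{n-1-i}{k-1}z^i$ has $\|G_n\|_1=\binom nk$. Summing against $\beta_n-\alpha_n$ removes the terms with $j<k$ and proves the claim. ∎

## Appendix B: Evaluation of the Fisher information

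For a real sequence $v$ and a nonnegative sequence $p$, put $I(v\,|\,p)=\sum_xv_x^2/p_x\in[0,\infty]$, with $0/0=0$. This quantity decreases in $p$, and $I(p\,|\,p)=1$ for a probability law. The Cauchy–Schwarz inequality, applied to each coefficient, gives

$$I(vv'\,|\,pp')\le I(v\,|\,p)\,I(v'\,|\,p'),\tag{B.1}$$

$$I\Big(\sum_jv_jw^j\,\Big|\,\sum_jp_jw^j\Big)\le I(v\,|\,p)\quad\text{for every probability law }w.\tag{B.2}$$

**B.1. Reduction to the background.** Let $\chi=1+z+\dots+z^{2m}$.

**Lemma 2.** *Let $\alpha$ and $\beta$ be probability laws on $\{0,\dots,m-1\}$ and $\{0,\dots,m\}$ respectively, with $\beta_m>0$. Put $\delta=\beta-\alpha$ and $a=\epsilon\lambda/\beta_m$. Let $B$ be a compound Poisson law with jumps in $\{1,\dots,m-1\}$ and total rate at most $\lambda-a-1$. Then*

$$1/L^*\le Ca^2m^4\,I(\delta B\,|\,\chi B).$$

*Proof.* Let $w$ be uniform on $\{0,\dots,m-1\}$, and let $W=e^{w-1}=\sum_j\sigma_jw^j$, where $\sigma_j=e^{-1}/j!$. Consider the compound Poisson laws

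$$\Phi_s=B\,W\exp[a(\alpha+s\delta-1)],\qquad0\le s\le1.$$

They have full support on the nonnegative integers. Moreover, $\Phi_0$ belongs to $\mathcal H_0$, $\Phi_1$ belongs to $\mathcal H_1$, and $\partial_s\Phi_s=a\delta\Phi_s$.

Since $4m-4\ge2m$, we have $w^4\ge m^{-4}\chi$ coefficientwise. Hence $W\ge m^{-4}\chi\sum_j\sigma_{j+4}w^j$. By (B.1) and (B.2),

$$I(\partial_s\Phi_s\,|\,\Phi_s)\le a^2I(\delta BW\,|\,BW)\le a^2m^4\,I(\delta B\,|\,\chi B)\sum_j\frac{\sigma_j^2}{\sigma_{j+4}}=:I_*.$$

The last series converges to an absolute constant. Integrating $\partial_s\sqrt{\Phi_s}$, with square roots taken coefficientwise, gives $\|\sqrt{\Phi_1}-\sqrt{\Phi_0}\|_2\le\frac12\sqrt{I_*}$. The total variation distance between the two $L$-fold product laws is therefore at most $\frac12\sqrt{LI_*}$. A test with both errors at most $1/4$ requires this distance to be at least $1/2$. ∎

**B.2. Proof of Proposition 3(a).** Take $\alpha,\beta,G$ from Lemma 1(iv). Let $M=m-1$ and let $u$ be uniform on $\{0,\dots,M-1\}$. With $\pi_j=\Pr[J=j]$, put

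$$B=B_1B_2,\qquad B_1=e^{b_1(z^M-1)},\qquad B_2=e^{b_2(u-1)}=\sum_j\pi_ju^j.$$

Since $(1-z)u=(1-z^M)/M$, we can write $\delta B=v'+v''$ with

$$v'=\delta B_1\sum_{j<k}\pi_ju^j,\qquad v''=M^{-k}G\cdot(1-z^M)^kB_1\cdot\sum_{i\ge0}\pi_{i+k}u^i.$$

By (B.1) and (B.2),

$$I(v'\,|\,\chi B)\le\|\delta\|_2^2\Pr[J<k]\le2\Pr[J<k],$$

$$I(v''\,|\,\chi B)\le M^{-2k}\|G\|_2^2\cdot I\big((1-z^M)^kB_1\,\big|\,B_1\big)\cdot\sum_i\frac{\pi_{i+k}^2}{\pi_i}.$$

We bound the three factors in the last line in turn. Since $m/M\le2$, the first is at most $4M^{-2k}\binom mk^2\le4^{k+1}/k!^2$.

The second is the squared norm of a Charlier polynomial and equals $k!/b_1^k$. To verify this, let $\pi_x(b)$ denote the Poisson weights with mean $b$, and differentiate

$$\sum_x\frac{\pi_x(b_1+s)\,\pi_x(b_1+t)}{\pi_x(b_1)}=e^{st/b_1}$$

$k$ times in each of $s$ and $t$ at zero.

The third is at most $4^k$, because

$$\frac{\pi_{i+k}^2}{\pi_i\,\pi_{i+2k}}=\prod_{j=1}^k\frac{i+k+j}{i+j}\le\binom{2k}k.$$

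Thus $I(v''\,|\,\chi B)\le4\cdot16^k/(k!\,b_1^k)$. Since $I(v'+v''\,|\,\cdot)\le2I(v'\,|\,\cdot)+2I(v''\,|\,\cdot)$, Lemma 2 gives (4.1). ∎

**B.3. Proof of Proposition 3(b).** Here $\delta$ is made small on a short arc of the unit circle, as in Littlewood-type problems (Borwein and Erdélyi [1]). The background is made small on the rest of the circle.

Apply Lemma 1(iv) with $m'$ in place of $m$, and shift both laws to the right by $m-m'$. Then $\beta_m=\epsilon_{k-1}(m')$, the sequence $\delta$ is supported in $[m/2,m]$, and

$$|\delta(z)|\le2\min\{1,\ (em|1-z|/k)^k\}\qquad(|z|=1).$$

Let $M=\lfloor m/(8\lambda)\rfloor\ge m/(16\lambda)$ and let $u$ be uniform on $\{1,\dots,M\}$. Put $b=\lambda-a-1$ and $B=e^{b(u-1)}$.

Consider a point with $|z|=1$. If $|1-z|\le k/(e^2m)$, then $|\delta(z)|\le2e^{-k}\le2e^{-b}$. Otherwise $|u(z)|\le2/(M|1-z|)\le240\lambda/k$, and so $|B(z)|\le\exp(-b+240\lambda^2/k)$. By Parseval's identity,

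$$\|\delta B\|_2^2\le4\exp(-2b+480\lambda^2/k).\tag{B.3}$$

Let $Y$ have law $B$. Then $Y\le MJ'$ with $J'$ Poisson of mean $b\le\lambda$. Consequently,

$$\Pr[Y>m/2]\le1/4,\qquad\Pr[Y>m]\le\Pr[J'>8\lambda]\le e^{-2\lambda}.$$

We split the sum defining $I(\delta B\,|\,\chi B)$ into three ranges. For $x<m/2$ the numerator vanishes. For $m/2\le x\le2m$ the denominator is $(\chi B)_x=\Pr[Y\le x]\ge3/4$, so these terms contribute at most $\frac43\|\delta B\|_2^2$. For $x>2m$ we use $|\delta_n|\le1$, which gives

$$|(\delta B)_x|\le\sum_n|\delta_n|B_{x-n}\le(\chi B)_x.$$

These terms therefore contribute at most $\|\delta\|_1\Pr[Y>m]\le2e^{-2\lambda}$. Together with (B.3), this shows that

$$I(\delta B\,|\,\chi B)\le C\exp(-2\lambda+2a+480\lambda^2/k),$$

and Lemma 2 gives (4.2). ∎
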